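# Explicit Inapproximability Bounds for the Maximum Leaf Spanning Tree Problem on Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem Maximum Leaf Spanning Tree (MLST) asks for a spanning tree with as many leaves as possible. For acyclic digraphs, Schwartges, Spoerhase, and Wolff gave a 2-approximation algorithm and ruled out a PTAS. Their ratio has since been lowered several times.

We bound how far this can go. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial-time algorithm has ratio 1.031 on acyclic digraphs, and none has ratio 1.02 for undirected MLST or for Spanning Star Forest. The best earlier bounds known to us are below 1.005. Under the same assumption, the best possible ratio is $1+(1+o(1))\ln\delta/\delta$ on acyclic digraphs in which all nodes except the root and its successors have indegree at least $\delta$. The same holds for undirected graphs of minimum degree at least $\delta$. Our lower bounds use the recently proved Unique Games Theorem.

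## 1 Introduction

When a message is broadcast along a spanning tree of a network, the internal nodes of the tree have to forward it, whereas the leaves only listen. A network designer therefore prefers trees with many leaves. In the problem MAXIMUM LEAF SPANNING TREE (MLST), we are given a digraph $G$ and a root $r$ from which all nodes can be reached. We seek a spanning tree that is directed away from $r$ and has the largest possible number of leaves.

If $G$ is *acyclic*, any choice of one incoming edge for each node other than $r$ is a spanning tree. This freedom has led to good approximation algorithms. Much less is known about its limits. The difficulty is that the usual hard instances of covering problems have solutions that are tiny compared to the instance. When such an instance is turned into a digraph, almost all nodes are leaves in every reasonable tree, and the gap disappears. A good lower bound for MLST needs hard instances that are very *sparse*.

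**Previous results and related work.** Schwartges, Spoerhase, and Wolff [24] gave two linear-time algorithms for acyclic digraphs. The first has ratio 4 and rests on an indegree bound of Daligault and Thomassé [10]. The second has ratio 2 and expands nodes greedily. Fernandes and Lintzmayer lowered the ratio to 3/2 [13] and to 7/5 [14], and Neuwohner [21] lowered it to 4/3. The task amounts to covering the non-root nodes by few out-neighborhoods, so the ratio $240/193\approx1.244$ of Athanassopoulos et al. [1] for complementary set cover applies as well.

Large degrees make the problem easier. Continuing work of Kleitman and West [17], Caro et al. [6] considered connected undirected graphs of minimum degree $\delta$. They compute, in polynomial time, a spanning tree in which at most a $(1+o(1))\ln\delta/\delta$ fraction of the nodes is internal.

On the negative side, Galbiati et al. [15] proved undirected MLST to be MaxSNP-hard. Schwartges et al. carried this over to acyclic digraphs, without an explicit constant. The best explicit bound that we know of is $245/244\approx1.004$, due to Chlebík and Chlebíková [7] for undirected graphs. A close relative of MLST is SPANNING STAR FOREST, which asks for a spanning forest of stars with the maximum number of edges. For unweighted graphs, Nguyen et al. [22] excluded ratios below $260/259$. These bounds assume only $\mathcal P\ne\mathcal{NP}$.

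**Our contribution.** We say that a ratio is *hard* for a problem if no polynomial-time algorithm achieves it unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Our reductions are randomized and start from Unique Games. The NP-hardness of that problem was conjectured by Khot [16] and proved in a recent preprint [23]. Without [23], our lower bounds hold under Khot's conjecture.

Our main result is that the ratio 1.031 is hard for MLST on acyclic digraphs (Theorem 2). For undirected MLST and unweighted Spanning Star Forest, the ratio 1.02 is hard (Theorem 4).

Our second result shows how much can be gained from indegrees. Suppose that all nodes except the root and its successors have indegree at least $\delta$, for a large constant $\delta$. Then greedy expansion has ratio $1+(\ln\delta+4)/\delta$, and the ratio $1+(\ln\delta-2\ln\ln\delta-2)/\delta$ is hard (Theorem 3). Similarly, the algorithm of Caro et al. is asymptotically optimal for undirected graphs (Theorem 5). So for large degrees, the acyclic and the undirected case have the same threshold to first order.

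All bounds follow from a result on hitting sets in $d$-regular $k$-uniform hypergraphs (Theorem 1). Subject to one explicit inequality between the parameters, it is hard to distinguish two cases. In the first, about a $1/(k-1)$ fraction of the points hits all hyperedges. In the second, hitting sets are as large as the first-moment method guarantees for a *random* regular hypergraph.

We start from a dense instance that comes from the test of Austrin and Mossel [3], and we sparsify it at random. Random sparsification was used by Trevisan [25], who proved a bound of $\ln B-O(\ln\ln B)$ for set cover with sets of size at most $B$, and by Austrin et al. [2]. Their analyses are aimed at large degrees. Our main technical step is a concavity argument that recovers the first-moment bound without loss, already for $k=10$ and $d=20$.

Throughout, $n$ is the number of nodes of $G$, and OPT is the maximum number of leaves in a spanning tree. Hypergraphs have *points* and *hyperedges*, and parallel hyperedges are allowed. A *hitting set* is a set of points that meets every hyperedge. We write $\tau(H)$ for the minimum size of a hitting set of $H$.

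## 2 Leaves and Hitting Sets

In this section, we relate MLST to hitting sets. The obvious reduction has one node for each point and one for each hyperedge. Both kinds of nodes contribute leaves, which dilutes the gap. In an acyclic digraph, we can let the same node play both roles.

Let $H=(X,E)$ be a $k$-uniform hypergraph with $|X|\le|E|$, and fix an injection $\iota\colon X\to E$. For $\ell\ge1$, the acyclic digraph $G_\ell(H)$ consists of a root $r$ and the *levels* $\{i\}\times E$ for $i=0,\dots,\ell$. The root has an edge to each node of level 0. For $i=1,\dots,\ell$ and $x\in e\in E$, there is an edge from $(i-1,\iota(x))$ to $(i,e)$. All nodes in levels $1,\dots,\ell$ have indegree $k$.

**Lemma 1.** *The digraph $G_\ell(H)$ satisfies $\mathrm{OPT}=(\ell+1)|E|-\ell\,\tau(H)$.*

*Proof.* In any spanning tree, the parents of the nodes of level $i\ge1$ correspond under $\iota$ to a hitting set. So each of the levels $0,\dots,\ell-1$ contains at least $\tau(H)$ internal nodes. The root is internal, too. Conversely, let $S$ be a minimum hitting set. We attach level 0 to $r$, and each other node $(i,e)$ to $(i-1,\iota(x))$ for some $x\in S\cap e$. This tree attains the bound. □

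Lemma 1 yields a noticeable gap only if $\tau(H)$ is a sizable fraction of $|E|$. The next lemma shows that this forces the indegrees to be small. We call a rooted acyclic digraph a *$\delta$-digraph* if all nodes other than $r$ and its successors have indegree at least $\delta$. The proof is the classical analysis of greedy covering, cf. [18].

**Lemma 2.** *For sufficiently large $\delta$, MLST on $\delta$-digraphs has a linear-time algorithm with ratio $1+(\ln\delta+4)/\delta$.*

*Proof.* To *expand* a node means to make it the parent of all its unmarked successors and to mark them. We first mark and expand $r$. If this marks all nodes, the tree is optimal. Otherwise $n>\delta$, and we repeatedly expand a node with the most unmarked successors until all nodes are marked. If the nodes are kept in buckets according to this number, the total time is linear.

While $u$ nodes are unmarked, some node has at least $\delta u/n$ unmarked successors. So after $\lceil(n/\delta)\ln\delta\rceil$ greedy steps, at most $n/\delta$ nodes are unmarked, and each further step marks at least one. The tree thus has at most $2+n(\ln\delta+1)/\delta\le n(\ln\delta+3)/\delta$ internal nodes. Since $\mathrm{OPT}\le n$, the claim follows. □

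## 3 Hitting Sets in Sparse Hypergraphs

We now construct hard hypergraphs of prescribed degree. We begin with a dense construction, then split its points at random, and finally count the hitting sets of the result.

### 3.1 Dense Instances

A *$k$-system* $H=(X,E)$ is a list $E$ of $k$-tuples over $X$ in which each point of $X$ occurs. A tuple may contain a point more than once. A *slot* is a pair $(e,i)$ with $e\in E$ and $1\le i\le k$; it *holds* the point $e_i$. Let $\deg(x)$ be the number of slots that hold $x$. For a function $f$ on $X$, we put

$$\langle f\rangle=\sum_{x\in X}\frac{\deg(x)}{k|E|}\,f(x).$$

We call $H$ *$\eta$-coverable* if some set $S\subseteq X$ with $\langle 1_S\rangle\le 1/(k-1)+\eta$ meets all but an $\eta$ fraction of the tuples. We call $H$ *$\eta$-mixing* if every $f\colon X\to[0,1]$ satisfies

$$\frac1{|E|}\sum_{e\in E}\prod_{i=1}^k f(e_i)\ \ge\ \langle f\rangle^k-\eta .$$

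The value $1/(k-1)$ also appears in the hardness result of Dinur et al. [11] for hypergraph vertex cover. For $k=3$, Cohen-Addad et al. [8] proved a gap of the kind we need. We obtain it for all $k\ge3$ from the following two results.

A *unique game* is a bipartite multigraph with sides $U$ and $V$ in which each edge $(u,v)$ carries a permutation $\pi$ of $[R]=\{1,\dots,R\}$. A labeling $\sigma\colon U\cup V\to[R]$ satisfies this edge if $\sigma(u)=\pi(\sigma(v))$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Fact 1 (Unique Games Theorem [23]).** *For every $\xi\in(0,1/2)$ there are an integer $R$ and a polynomial-time reduction from 3SAT to unique games with $R$ labels such that satisfiable formulas yield value at least $1-\xi$ and unsatisfiable formulas yield value at most $\xi$.*

Fix $p\in(0,1)$, and give $\{0,1\}^R$ the product measure in which each bit is 1 with probability $p$. For $f\colon\{0,1\}^R\to[0,1]$ with Fourier coefficients $\hat f(J)$ with respect to this measure, let

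$$\mathrm{Inf}^{K}_j(f)=\sum_{J\ni j,\ |J|\le K}\hat f(J)^2 .$$

This quantity is convex in $f$ and at most 1. Its sum over all $j$ is at most $K$.

**Fact 2 (Mossel [20]; see [3, Theorem 2.5]).** *Let $\mu$ be a distribution on $\{0,1\}^k$ with full support whose coordinates are pairwise independent and have mean $p$. For every $\zeta>0$ there are $\gamma>0$ and $K$ such that the following holds for all $R$. Let $\omega_1,\dots,\omega_k$ be the rows of a $k\times R$ matrix whose columns are drawn independently from $\mu$. If $f\colon\{0,1\}^R\to[0,1]$ has $\mathrm{Inf}^K_j(f)<\gamma$ for all $j$, then $\mathbb E\prod_i f(\omega_i)\ge(\mathbb Ef)^k-\zeta$.*

The next proof follows Austrin and Mossel [3], with biased bits and without folding.

**Lemma 3.** *For $k\ge3$ and $\eta>0$, there is a polynomial-time reduction that maps satisfiable 3SAT formulas to $\eta$-coverable $k$-systems and unsatisfiable ones to $\eta$-mixing $k$-systems.*

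*Proof.* Let $p=1/(k-1)$, and fix a rational $\zeta\in(0,1/2)$ with $(k+3)\zeta\le\eta$. Let $\mu_0$ give probability $p^2$ to the all-ones vector and probability $p(1-p)$ to each of the $k$ unit vectors. These numbers sum to 1. Each coordinate is 1 with probability $p$, and any two are both 1 with probability $p^2$.

Let $\mu$ draw from $\mu_0$ with probability $1-\zeta$, and draw $k$ independent bits of mean $p$ otherwise. Fact 2 applies to $\mu$ and yields $\gamma$ and $K$. We use Fact 1 with $\xi<\min\{\zeta,\zeta\gamma^2/(4K)\}$.

We define a random tuple over $V\times\{0,1\}^R$. Pick $u\in U$ with probability proportional to its degree. Pick $k$ edges $(u,v_i)$ at $u$ independently and uniformly, and let $\pi_i$ be their permutations. Pick $\omega_1,\dots,\omega_k$ as in Fact 2. The $i$-th entry of the tuple is $(v_i,\omega_i\circ\pi_i)$. For the moment, we take all averages with respect to this distribution.

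Suppose that $\sigma$ satisfies at least a $1-\xi$ fraction of the edges. The set $S=\{(v,\omega)\mid\omega(\sigma(v))=1\}$ has $\langle1_S\rangle=p$. If all $k$ chosen edges are satisfied and column $\sigma(u)$ of the matrix is nonzero, then $S$ meets the tuple. This fails with probability at most $k\xi+\zeta\le(k+1)\zeta$.

Now suppose that the value is at most $\xi$. Given $f\colon V\times\{0,1\}^R\to[0,1]$, write $f_v=f(v,\cdot)$. For $u\in U$, let $f_u(\omega)$ be the average of $f_v(\omega\circ\pi)$ over the edges $(u,v)$ at $u$. We call $u$ *bad* if $\mathrm{Inf}^K_j(f_u)\ge\gamma$ for some $j$.

We claim that $u$ is bad with probability at most $\zeta$. Label each bad $u$ with such an index $j$. By convexity, at least a $\gamma/2$ fraction of the edges at $u$ have $\mathrm{Inf}^K_{\pi^{-1}(j)}(f_v)\ge\gamma/2$. Each $f_v$ has at most $2K/\gamma$ indices of influence at least $\gamma/2$. Label $v$ with a random one of them, if there is any. The expected fraction of satisfied edges is at least $\Pr[u\text{ is bad}]\cdot\gamma^2/(4K)$, which proves the claim.

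Fact 2 and Jensen's inequality now give

$$\mathbb E\prod_i f(v_i,\omega_i\circ\pi_i)=\mathbb E_u\,\mathbb E\prod_i f_u(\omega_i)\ \ge\ \mathbb E_u(\mathbb Ef_u)^k-2\zeta\ \ge\ \langle f\rangle^k-2\zeta .$$

It remains to turn the distribution into a list. It has polynomially many outcomes, say $M$. We list an outcome of probability $w$ exactly $\lceil wM/\zeta\rceil$ times and discard unused points. This changes the distribution by at most $\zeta$ in total variation. So each average of a $[0,1]$-valued function changes by at most $\zeta$, and $\langle f\rangle^k$ changes by at most $k\zeta$. In both cases the total error is at most $(k+3)\zeta\le\eta$. □

### 3.2 Random Splitting

Let $H=(X,E)$ be a $k$-system, and let $N$ be a multiple of $d$. The following procedure produces a $k$-system $H'$ in which all degrees are $d$.

**Procedure** split($H,d,N$)

```
replace each tuple of H by N copies
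foreach point x of H do
    partition the N·deg(x) slots that hold x uniformly at random
        into numbered groups of size d
    foreach group do
        create a new point (a clone of x)
        put it into the slots of the group
return the resulting system H'
```

The point $x$ has $s_x=N\deg(x)/d$ clones. Altogether, $H'$ has $s=Nk|E|/d$ points and $sd/k$ tuples. For every function $f$ on $X$, we have $\sum_x s_xf(x)=s\langle f\rangle$.

A *collision* is a pair of slots of the same tuple of $H'$ that hold the same point. Collisions are rare and can be removed cheaply.

**Lemma 4.** *The number $C$ of collisions has expectation at most $skd^2/(2N)$. If $s>2k$, we can turn $H'$ in polynomial time into a $d$-regular $k$-uniform hypergraph $H''$ on the same points with $|\tau(H'')-\tau(H')|\le2C$.*

*Proof.* Two slots that held $x$ fall into the same group with probability $(d-1)/(ds_x-1)\le1/s_x\le d/N$. There are $sd/k$ tuples, each with fewer than $k^2/2$ pairs of slots. This gives the first claim.

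Suppose that a tuple $e$ contains a point $x$ at least twice. At most $dk$ slots belong to tuples that contain $x$, and at most $kd$ slots hold points of $e$. There are $ds>2kd$ slots, so some slot is of neither kind. We exchange its content with one occurrence of $x$ in $e$. This preserves the degrees and decreases the number of collisions. It alters two tuples and hence changes $\tau$ by at most 2. After at most $C$ exchanges, no collision is left. □

### 3.3 Counting Hitting Sets

We want to show that $H'$ has no small hitting set if $H$ is mixing. We use the entropy and the divergence

$$h(y)=-y\ln y-(1-y)\ln(1-y),\qquad D(y\|z)=y\ln\frac yz+(1-y)\ln\frac{1-y}{1-z}.$$

Given integers $k,d\ge3$ and a parameter $t\in(0,1)$, we put

$$a=(1-t)^k,\qquad b=(1-t)^{k-1},\qquad \beta=\frac b{1-a},\qquad q=\frac t{1-a},$$

$$\Phi=h(q)+d\,D(q\|t)+\frac dk\ln(1-a). \tag{1}$$

We call $q$ *admissible* for $(k,d)$ if it arises from some $t$ with

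$$q\le\frac12,\qquad \beta\le\frac{2\sqrt{d-1}}d,\qquad \Phi<0. \tag{2}$$

For orientation, $\Phi$ is the exponential growth rate of the expected number of hitting sets of density $q$ in a random $d$-regular $k$-uniform hypergraph. Such computations go back to Bollobás [5]; see also [19].

Our hypergraph is not fully random. A hitting set may contain many clones of some points of $H$ and few clones of others. The next lemma will show that, under the second condition in (2), an uneven choice gains nothing.

Fix an admissible $q$. Since $\beta<1$, the equation $y=z+\beta z(1-z)$ defines an increasing bijection $y\mapsto z(y)$ of $[0,1]$. It satisfies $z(q)=t$. We define

$$g(y)=h(y)+d\,D(y\|z(y))+d\beta\,(z(y)-t).$$

**Lemma 5.** *The function $g$ is concave on $[0,1]$, and $g'(q)\ge0$.*

*Proof.* Write $z=z(y)$, $A=1+\beta(1-z)$ and $B=1-\beta z$. Then $y=zA$, $1-y=(1-z)B$ and $A-B=\beta$. In particular, $D(y\|z)=y\ln A+(1-y)\ln B$, so $g$ is continuous on $[0,1]$.

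Let $0<y<1$. The partial derivative of $D(y\|z)+\beta z$ with respect to $z$ is $(z-y)/(z(1-z))+\beta$, which vanishes at $z=z(y)$. Therefore

$$g'(y)=\ln\frac{1-y}y+d\ln\frac AB .$$

This is nonnegative for $y\le1/2$, and hence for $y=q$.

The derivative of $\ln(A/B)$ with respect to $z$ is $\beta^2/(AB)$. The derivative of $y$ with respect to $z$ is $W=(1+\beta)(1-z)+(1-\beta)z>0$. Thus

$$g''(y)=-\frac1{z(1-z)AB}+\frac{d\beta^2}{ABW}=\frac1{ABW}\Big(d\beta^2-\frac{1+\beta}z-\frac{1-\beta}{1-z}\Big).$$

By (2), we have $\sqrt{1-\beta^2}\ge(d-2)/d$. Together with the Cauchy–Schwarz inequality, this gives

$$\frac{1+\beta}z+\frac{1-\beta}{1-z}\ \ge\ \big(\sqrt{1+\beta}+\sqrt{1-\beta}\big)^2=2+2\sqrt{1-\beta^2}\ \ge\ \frac{4(d-1)}d\ \ge\ d\beta^2 .$$

So $g''\le0$. □

**Lemma 6.** *Let $H$ be $\eta$-mixing, where $\eta d/(k(1-a))\le-\Phi/2$. Then*

$$\Pr[\tau(H')\le qs]\ \le\ (ds+1)^{2|X|}\exp(\Phi s/2).$$

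*Proof.* The point set of $H'$ does not depend on the random choices. Fix a set $S$ of at most $qs$ points of $H'$. Its *profile* is the function $y\colon X\to[0,1]$, where $y_x$ is the fraction of the clones of $x$ that lie in $S$. We have $\langle y\rangle\le q$. Put $z_x=z(y_x)$.

Among the $ds_x$ slots that held $x$, those that receive a point of $S$ form a uniformly random subset of size $y_xds_x$. These subsets are independent for different $x$.

We compare this with a second experiment, in which each slot that held $x$ is marked independently with probability $z_x$. Let $\mathcal C$ be the event that, for every $x$, exactly $y_xds_x$ of these slots are marked. Let $\mathcal M$ be the event that every tuple has a marked slot. Conditioned on $\mathcal C$, the marked slots are distributed like the slots that hold points of $S$. Hence

$$\Pr[S\text{ is a hitting set}]=\Pr[\mathcal M\mid\mathcal C]\le\Pr[\mathcal M]/\Pr[\mathcal C].$$

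The standard estimate for binomial probabilities [9, Section 11.1] yields

$$\Pr[\mathcal C]\ \ge\ \prod_x\frac{\exp(-ds_xD(y_x\|z_x))}{ds_x+1}\ \ge\ (ds+1)^{-|X|}\exp\big(-sd\langle D(y\|z)\rangle\big). \tag{3}$$

For $\mathcal M$, we use the inequality of arithmetic and geometric means, and then the mixing property with $f=1-z$:

$$\Pr[\mathcal M]=\prod_{e\in E}\Big(1-\prod_{i=1}^k(1-z_{e_i})\Big)^N\le\big(1-(1-\langle z\rangle)^k+\eta\big)^{sd/k}.$$

By convexity, $(1-\langle z\rangle)^k\ge a-kb(\langle z\rangle-t)$. So the base on the right is at most

$$(1-a)\Big(1+k\beta(\langle z\rangle-t)+\frac\eta{1-a}\Big).$$

With $1+u\le\exp(u)$ and the assumption on $\eta$, we obtain

$$\Pr[\mathcal M]\ \le\ \exp\Big(s\Big[\frac dk\ln(1-a)+d\beta(\langle z\rangle-t)-\frac\Phi2\Big]\Big). \tag{4}$$

There are $\prod_x\binom{s_x}{y_xs_x}\le\exp(s\langle h(y)\rangle)$ sets with profile $y$. By (3) and (4), the expected number of hitting sets with this profile is at most

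$$(ds+1)^{|X|}\exp\Big(s\Big[\langle g(y)\rangle+\frac dk\ln(1-a)-\frac\Phi2\Big]\Big).$$

Lemma 5 gives $\langle g(y)\rangle\le g(q)+g'(q)(\langle y\rangle-q)\le g(q)$. Since $g(q)+(d/k)\ln(1-a)=\Phi$, the term in square brackets is at most $\Phi/2$. The lemma follows because there are at most $(s+1)^{|X|}$ profiles. □

We can now combine Lemmas 3, 4 and 6.

**Theorem 1.** *Let $k,d\ge3$, let $q$ be admissible for $(k,d)$, and let $\varepsilon>0$. There is a randomized polynomial-time reduction that maps a 3SAT formula to a $d$-regular $k$-uniform hypergraph on $s\ge1/\varepsilon$ points such that, with probability at least 2/3,*

- *$\tau\le(1/(k-1)+\varepsilon)s$ if the formula is satisfiable, and*
- *$\tau\ge(q-\varepsilon)s$ if it is not.*

*Proof.* Choose $\eta>0$ so small that Lemma 6 applies and $\eta(1+d/k)\le\varepsilon/2$. Let $H=(X,E)$ be the system given by Lemma 3. We split it with $N=d\max\{|X|^2,N_0\}$ for a large constant $N_0$, and we output the hypergraph $H''$ of Lemma 4. Note that $s\ge\max\{|X|^2,N_0\}$. By Markov's inequality, $|\tau(H'')-\tau(H')|\le\varepsilon s/2$ with probability at least 5/6 if $N_0$ is large enough.

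If $H$ is $\eta$-coverable by a set $S$, we take all clones of points of $S$ and one point of each tuple that they miss. This shows that

$$\tau(H')\le\Big(\frac1{k-1}+\eta\Big)s+\frac{\eta sd}k\le\Big(\frac1{k-1}+\frac\varepsilon2\Big)s .$$

If $H$ is $\eta$-mixing, then $\tau(H')\le qs$ has probability at most $\exp(2\sqrt s\ln(ds+1)+\Phi s/2)$. This is at most 1/6 if $N_0$ is large enough. □

### 3.4 Choice of Parameters

We apply Theorem 1 with three sets of parameters.

**Lemma 7.** *There are admissible values $q$ as follows, where $\delta$ is a sufficiently large integer.*

*(i) For $k=10$ and $d=20$, there is one with $q>0.168$.*

*(ii) For $k=d=\delta$, there is one with $\delta q=\ln\delta-2\ln\ln\delta+o(1)$.*

*(iii) For $k=\lceil\ln^2\delta\rceil$ and $d=\lceil(\delta+1)/(2k)\rceil$, there is one with $kq\ge\ln\delta-O(\ln\ln\delta)$.*

*Proof.* (i) Since $q/t=1/(1-a)$ and $(1-q)/(1-t)=(1-b)/(1-a)$, we can rewrite (1) as

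$$\Phi=h(q)+d(1-q)\ln(1-b)-d(1-1/k)\ln(1-a).$$

Take $t=0.123$. To seven decimal places, $a=0.2691510$, $b=0.3068996$ and $q=0.1682974$. Hence $\beta<0.42<\sqrt{19}/10$. Moreover,

$$h(q)<0.4532,\qquad 20(1-q)\ln(1-b)<-6.0977,\qquad -18\ln(1-a)<5.6439 .$$

So $\Phi<-0.0006$, and (2) holds.

For the other two parts, we use $D(q\|t)\le(q-t)^2/(t(1-t))\le\beta^2t$. This gives

$$\Phi\le h(q)+d\beta^2t-ad/k. \tag{5}$$

(ii) Let $\lambda=\ln\delta-2\ln\ln\delta$ and $t=1-\exp(-\lambda/\delta)$. Then $a=\ln^2\delta/\delta$, $\beta=O(\ln^2\delta/\delta)$ and $\delta q=\lambda+o(1)$. So the first two conditions in (2) hold. Moreover, $h(q)\le q(1+\ln(1/q))\le(\lambda+1)\ln\delta/\delta$. By (5),

$$\delta\Phi\le(\lambda+1)\ln\delta+o(1)-\ln^2\delta<0 .$$

(iii) Let $\lambda=\ln(d/k)=\ln\delta-O(\ln\ln\delta)$ and $t=1-\exp(-\lambda/k)$. Then $a=k/d$, $\beta=O(k/d)$ and $q=o(1)$. Again the first two conditions in (2) hold, and (5) gives $\Phi\le\ln2+O(k^2/d)-1<0$. Finally, $\lambda^2\le k$, and so $kq\ge kt\ge\lambda-\lambda^2/(2k)\ge\lambda-1/2$. □

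## 4 Inapproximability

In each of the following proofs, we turn the hypergraph of Theorem 1 into an instance whose optimum is at least some value $Y$ in the satisfiable case and at most some value $Z$ otherwise. An algorithm with ratio below $Y/Z$ would then decide 3SAT with error probability at most 1/3. So every such ratio is hard.

### 4.1 Acyclic Digraphs

**Lemma 8.** *Let $d\ge k\ge3$, and let $q$ be admissible for $(k,d)$. Then every ratio below*

$$\frac{d/k-1/(k-1)}{d/k-q}$$

*is hard for MLST on $k$-digraphs.*

*Proof.* The hypergraph $H$ of Theorem 1 has $s$ points and $sd/k\ge s$ hyperedges. So $G_\ell(H)$ is defined, and it is a $k$-digraph. By Lemma 1,

$$\frac{\mathrm{OPT}}{\ell s}=\Big(1+\frac1\ell\Big)\frac dk-\frac{\tau(H)}s .$$

The claim follows by taking $\ell$ large and $\varepsilon$ small. □

**Theorem 2.** *Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, MLST on acyclic digraphs has no polynomial-time 1.031-approximation algorithm.*

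*Proof.* We apply Lemma 8 with Lemma 7(i) and note that $(2-1/9)/(2-0.168)>1.031$. □

**Theorem 3.** *Let $\delta$ be a sufficiently large constant. MLST on $\delta$-digraphs has a linear-time algorithm with ratio $1+(\ln\delta+4)/\delta$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, it has no polynomial-time algorithm with ratio $1+(\ln\delta-2\ln\ln\delta-2)/\delta$.*

*Proof.* The algorithm is that of Lemma 2. For the lower bound, we apply Lemma 8 with Lemma 7(ii). We have

$$\frac{1-1/(\delta-1)}{1-q}\ \ge\ 1+q-\frac1{\delta-1}=1+\frac{\ln\delta-2\ln\ln\delta-1+o(1)}\delta ,$$

which exceeds the stated ratio for large $\delta$. □

### 4.2 Undirected Graphs

Let $\mathrm{dom}(G)$ be the minimum size of a dominating set of an undirected graph $G$. If $n\ge3$, the internal nodes of a spanning tree form a dominating set, so $\mathrm{OPT}\le n-\mathrm{dom}(G)$. Conversely, a connected dominating set of size $c$ yields a spanning tree with at least $n-c$ leaves. The optimum of Spanning Star Forest is exactly $n-\mathrm{dom}(G)$, because the possible sets of star centers are the dominating sets.

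The levels of Section 2 cannot be used here, since a node could be reached from the level below it. We use the usual incidence graph instead.

**Theorem 4.** *Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, neither undirected MLST nor unweighted Spanning Star Forest has a polynomial-time 1.02-approximation algorithm.*

*Proof.* Let $H=(X,E)$ be given by Theorem 1 and Lemma 7(i). The graph $G$ has node set $X\cup E\cup\{r,r'\}$, so $n=3s+2$. Each hyperedge is adjacent to its points, and $r$ is adjacent to $r'$ and to all points.

A hitting set together with $r$ is a connected dominating set. Conversely, every dominating set contains $r$ or $r'$. If we delete these two nodes from it and replace each hyperedge in it by one of its points, we get a hitting set. So both problems have optimum $3s+1-\tau(H)$. Since $s\ge1/\varepsilon$, the gap tends to

$$\frac{3-1/9}{3-q}>\frac{3-1/9}{3-0.168}>1.02$$

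as $\varepsilon$ tends to 0. □

For large minimum degree, the incidence graph loses a constant factor in the term $\ln\delta/\delta$. We avoid this loss by taking the product of $H$ with its dual. The estimates below are the usual ones for products of hypergraphs, cf. [4,18].

Let $H=(X,E)$ be $d$-regular and $k$-uniform, with $s$ points and $d\ge k$. We say that two pairs $(x,e),(x',e')\in X\times E$ *match* if $x\in e'$ and $x'\in e$. The graph $G^\times(H)$ has two nodes, called *twins*, for each pair in $X\times E$. Two distinct nodes are adjacent if their pairs match. Each pair matches exactly $kd$ pairs. So $G^\times(H)$ has minimum degree at least $2kd-1$, and it has $n=2s^2d/k$ nodes.

**Lemma 9.** *It holds that $s\,\tau(H)/k\le\mathrm{dom}(G^\times(H))\le(1+\ln k)\,s\,\tau(H)/k$.*

*Proof.* Given a dominating set, let $P$ be the set of pairs of its nodes. Whenever it contains both twins of a pair, we add to $P$ one pair that matches this pair. Then $P$ is no larger than the dominating set, and every pair matches a member of $P$. For each fixed $x'\in X$, the first components of the pairs $(x,e)\in P$ with $x'\in e$ therefore form a hitting set. Summing over $x'$ gives $k|P|\ge s\,\tau(H)$.

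For the upper bound, select each hyperedge independently with probability $(\ln k)/d$. Then add one hyperedge for each point that is still uncovered. In expectation, this uses at most $(s/k)\ln k+s/k$ hyperedges. So some set $E'$ of at most this size covers $X$. If $S$ is a minimum hitting set, every pair matches a member of $S\times E'$. One twin of each pair in $S\times E'$ thus gives a dominating set. □

**Theorem 5.** *There is a constant $c$ such that the following holds for all sufficiently large $\delta$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, MLST on connected undirected graphs of minimum degree at least $\delta$ has no polynomial-time algorithm with ratio $1+(\ln\delta-c\ln\ln\delta)/\delta$.*

*Proof.* Let $H$ be given by Theorem 1 and Lemma 7(iii), with $\varepsilon=1/k$. Then $\delta+1\le2kd\le\delta+1+2k$. So $G^\times(H)$ has minimum degree at least $\delta$ and at most $n/\delta$ components. We add fewer than $n/\delta$ edges to obtain a connected graph $G$. Each new edge lowers the domination number by at most 1. Note that

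$$\frac{s\,\tau(H)}k=\frac n{2kd}\cdot\frac{k\,\tau(H)}s .$$

In the satisfiable case, $k\tau(H)/s\le3$, and Lemma 9 gives $\mathrm{dom}(G)=O(n\ln\ln\delta/\delta)$. Every connected graph $G$ has a connected dominating set of size at most $3\,\mathrm{dom}(G)$ [12]. Hence $\mathrm{OPT}\ge n(1-O(\ln\ln\delta)/\delta)$.

In the unsatisfiable case, $k\tau(H)/s\ge kq-1$, and Lemma 9 gives

$$\mathrm{OPT}\le n-\frac{n(kq-1)}{2kd}+\frac n\delta\le n\Big(1-\frac{\ln\delta-O(\ln\ln\delta)}\delta\Big).$$

The quotient of the two bounds is at least $1+(\ln\delta-O(\ln\ln\delta))/\delta$. □

The algorithm of Caro et al. [6] has ratio $1+(1+o(1))\ln\delta/\delta$ on these graphs, so the leading term in Theorem 5 is tight.

## 5 Concluding Remarks

Assuming $\mathcal{NP}\not\subseteq\mathcal{BPP}$, we have shown that the ratio for MLST on acyclic digraphs cannot be lowered to 1.031, and that greedy expansion is asymptotically optimal for large indegrees. Analogous bounds hold for undirected graphs.

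We have not determined the best ratio for arbitrary acyclic digraphs; it lies between 1.031 and $240/193$. One way to raise the lower bound would be to replace $1/(k-1)$ in Theorem 1 by the trivial limit $1/k$. This needs a new idea, since $k$ pairwise independent bits of mean $1/k$ are all zero with positive probability. It is also open whether the splitting step can be derandomized, which would give our bounds under $\mathcal P\ne\mathcal{NP}$.

## References

1. Athanassopoulos, S., Caragiannis, I., Kaklamanis, C., Kyropoulou, M.: An improved approximation bound for spanning star forest and color saving. In: MFCS 2009. LNCS, vol. 5734, pp. 90–101. Springer (2009)
2. Austrin, P., Khot, S., Safra, M.: Inapproximability of vertex cover and independent set in bounded degree graphs. Theory Comput. 7, 27–43 (2011)
3. Austrin, P., Mossel, E.: Approximation resistant predicates from pairwise independence. Comput. Complexity 18(2), 249–271 (2009). Numbering as in arXiv:0802.2300
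4. Berge, C., Simonovits, M.: The coloring numbers of the direct product of two hypergraphs. In: Hypergraph Seminar. Lecture Notes in Math., vol. 411, pp. 21–33. Springer (1974)
5. Bollobás, B.: The independence ratio of regular graphs. Proc. Amer. Math. Soc. 83(2), 433–436 (1981)
6. Caro, Y., West, D.B., Yuster, R.: Connected domination and spanning trees with many leaves. SIAM J. Discrete Math. 13(2), 202–211 (2000)
7. Chlebík, M., Chlebíková, J.: Approximation hardness of dominating set problems in bounded degree graphs. Inform. Comput. 206(11), 1264–1275 (2008)
8. Cohen-Addad, V., Karthik C. S., Lee, E.: Johnson coverage hypothesis: Inapproximability of k-means and k-median in $\ell_p$-metrics. In: Proc. SODA (2022). arXiv:2111.10912
9. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
10. Daligault, J., Thomassé, S.: On finding directed trees with many leaves. In: IWPEC 2009. LNCS, vol. 5917, pp. 86–97. Springer (2009)
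11. Dinur, I., Guruswami, V., Khot, S., Regev, O.: A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. 34(5), 1129–1146 (2005)
12. Duchet, P., Meyniel, H.: On Hadwiger's number and the stability number. Ann. Discrete Math. 13, 71–74 (1982)
13. Fernandes, C.G., Lintzmayer, C.N.: Leafy spanning arborescences in DAGs. Discrete Appl. Math. 323, 217–227 (2022)
14. Fernandes, C.G., Lintzmayer, C.N.: How heavy independent sets help to find arborescences with many leaves in DAGs. J. Comput. Syst. Sci. 135, 158–174 (2023)
15. Galbiati, G., Maffioli, F., Morzenti, A.: A short note on the approximability of the maximum leaves spanning tree problem. Inform. Process. Lett. 52(1), 45–49 (1994)
16. Khot, S.: On the power of unique 2-prover 1-round games. In: Proc. STOC, pp. 767–775 (2002)
17. Kleitman, D.J., West, D.B.: Spanning trees with many leaves. SIAM J. Discrete Math. 4(1), 99–106 (1991)
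18. Lovász, L.: On the ratio of optimal integral and fractional covers. Discrete Math. 13(4), 383–390 (1975)
19. Mézard, M., Tarzia, M.: Statistical mechanics of the hitting set problem. Phys. Rev. E 76, 041124 (2007). arXiv:0707.0189
20. Mossel, E.: Gaussian bounds for noise correlation of functions. Geom. Funct. Anal. 19(6), 1713–1756 (2010)
21. Neuwohner, M.: A 4/3-approximation for the maximum leaf spanning arborescence problem in DAGs. In: Proc. IPCO (2024)
22. Nguyen, C.T., Shen, J., Hou, M., Sheng, L., Miller, W., Zhang, L.: Approximating the spanning star forest problem and its application to genomic sequence alignment. SIAM J. Comput. 38(3), 946–962 (2008)
23. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
24. Schwartges, N., Spoerhase, J., Wolff, A.: Approximation algorithms for the maximum leaf spanning tree problem on acyclic digraphs. In: WAOA 2011. LNCS, vol. 7164, pp. 77–88. Springer (2012)
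25. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: Proc. STOC, pp. 453–461 (2001)
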